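# Extremal Cluster Shapes for D2D Caching: Uniform Scattering Is Optimal for Large Clusters of Equal Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered device-to-device (D2D) caching networks are usually analyzed with Gaussian (Thomas) or uniform (Matérn) scattering around Poisson cluster centers. This paper asks which of all scattering laws is best. Laws are compared at equal overlap $\tau$, meaning equal pair correlation $1+1/\tau$ at distance zero.

We first prove a sharp inequality for every square-integrable scattering density and every mean cluster size. The number of providers from other clusters that a client ranks ahead of the first provider from its own is stochastically larger than in the large-cluster Matérn limit. In particular, the nearest provider belongs to the client's cluster with probability less than $(1-e^{-\tau})/\tau$.

We then let the number of devices per cluster grow in an interference-limited network with power-law path loss. In this limit, uniform laws are exactly the maximizers of coverage. This holds for all positive i.i.d. fading of finite mean, all thresholds and caching probabilities, and both nearest and strongest provider selection. In the delay model of Amer et al., sufficiently large Matérn clusters therefore have lower delay than those of any fixed non-uniform shape, simultaneously for all nonzero caching vectors and stable spectrum partitions.

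Under Rayleigh fading and nearest selection, exponential scattering is the worst log-concave law in the limit. In that setting the large-cluster assumption is also necessary: at any fixed cluster size, Thomas overtakes Matérn once the overlap is large enough.

**Index Terms:** D2D communication, Poisson cluster process, probabilistic caching, stochastic ordering, delay analysis.

## I. Introduction

Device caching lets a cellular network serve popular content over short D2D links. Since users with common interests gather in the same places, such networks are commonly modeled by Poisson cluster processes in which a client is served from its own cluster [1]–[3]. The modeler must then choose the *shape* of a cluster, i.e., the density of a device's displacement from the center. The two usual choices are the Thomas cluster process (TCP), with a Gaussian shape, and the Matérn cluster process (MCP), with a uniform shape on a disc.

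Amer et al. [1] jointly optimized caching and spectrum partitioning for a TCP. They also observed numerically that an MCP gives higher coverage [1, Fig. 8(a)]. In that experiment the disc radius is matched to the Gaussian standard deviation, so the Matérn clusters are both flatter and more compact. This suggests the question studied here: *once compactness is fixed, which cluster shape gives the best coverage and the least delay?*

The answer is not evident. A peaked shape gives clients in the core many close providers. It also exposes clients on the outskirts, and it changes the interference sent into other clusters.

### A. State of the Art and Prior Works

One line of work derives integral expressions for a given shape. Coverage is obtained for Gaussian clusters in [1], [2] and for Matérn clusters in [3]. The authors in [4] derived distance distributions for the MCP and showed that its contact distance dominates that of a Poisson point process (PPP). Ganti and Haenggi [5] gave exact expressions and bounds for links of fixed length and compared clustered networks with a PPP. These works do not optimize over the shape.

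A second line compares point processes through the directionally convex order [6] or the Laplace functional order [7]. These orders apply to a whole process and its interference, with cluster labels forgotten. In our problem the labels decide who may serve the client, and a change of shape moves both signal and interference. In spatial statistics, Baddeley et al. [8] measure cluster strength by the pair correlation at zero, which is the normalization we adopt. Their sibling probability concerns two points at a prescribed distance, whereas provider selection depends on ranks.

We know of no earlier result identifying an optimal shape for ranks, coverage, or delay. Our contributions, all at equal overlap, are the following.

- We prove a sharp stochastic lower bound on the rank of the first provider from the client's cluster, for every shape and cluster size (Theorem 1).
- We show that uniform shapes are exactly the coverage maximizers in the large-cluster limit, with an explicit gap and for general fading (Theorem 2).
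- For Rayleigh fading and nearest selection, we find the worst log-concave shape in this limit (Theorem 3). We also show that the TCP–MCP ordering reverses at fixed cluster size and large overlap (Proposition 1).
- For large clusters, we transfer the ordering to the delay of [1] (Theorem 4). We reduce the limiting joint caching and spectrum problem to finitely many convex programs (Proposition 2).

The main new step is Lemma 1, combined with a quantile coupling. Two other steps adapt known ideas. The large-cluster limit follows the principle of Cover and Hart [9] that the labels of near neighbors become conditionally independent. The log-concave bound uses a crossing argument in the manner of Karlin and Novikoff [10]; exponential densities are known to be extremal for related problems [11].

Section II sets up the model, Section III treats coverage, and Section IV treats delay. Sections V and VI give numerical values and conclusions.

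## II. System Model

### A. Network Model

A *shape* is a probability density $f$ on $\mathbb R^2$ with $\|f\|_2<\infty$. Cluster centers form a PPP of density $\lambda_p>0$. Each cluster has a Poisson number of active providers with mean $m$, displaced independently according to $f$. In the notation of [1], $m=p\bar n$. By *large clusters* we mean $m\to\infty$ with $f$ and $\lambda_p$ fixed.

The typical client is at the origin. Its position relative to its own center is $X\sim f$. Its positions relative to the other centers form an independent PPP $\{x_j\}$ of density $\lambda_p$. Given these variables, the *local* providers and those of the $j$-th *remote* cluster form independent PPPs with intensities $mf(X+y)$ and $mf(x_j+y)$.

All active providers transmit, and noise is neglected. A provider at $y$ is received with power $g|y|^{-\alpha}$, where $\alpha>2$. The gains $g$ are i.i.d., positive, and of unit mean. A provider is *decodable* if its power exceeds $\theta>0$ times the total power of all the others.

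### B. Caching and Delivery Model

Files have request probabilities $q_1\ge\dots\ge q_{N_f}>0$. Each provider stores file $i$ with probability $b_i$, independently of other providers and of the geometry and fading, where $\sum_i b_i\le M$ and $M>0$ [12].

The client ranks providers by increasing *score*. The score is $|y|$ under *nearest* selection and $|y|g^{-1/\alpha}$ under *strongest* selection. Its server is the first local provider that stores the requested file.

For a file cached with probability $b$, the coverage $\Upsilon_m^f(b)$ is the probability that a server exists and is decodable. We call Rayleigh fading with nearest selection the *basic model*. It is the model of [1], which we treat without the decorrelation approximation of [1, Lemma 2]. We write
$$\kappa=\theta^{2/\alpha}\frac{2\pi/\alpha}{\sin(2\pi/\alpha)}.$$

### C. Average Service Delay

Requests arrive at rate $\zeta>0$. Those with no local server go to a base station, which has $\eta$ clients on average and coverage $\Upsilon_{\rm BS}>0$. D2D links use a part $W_d$ of the bandwidth $W$. Let $C=\log_2(1+\theta)/\bar S$, where $\bar S$ is the mean file size. We take the delay formula of [1] as our performance metric:
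$$T_m^f(\boldsymbol b,W_d)=\frac{A}{CW_d-\zeta A}+\frac{B}{C(W-W_d)-\eta\zeta B},\tag{1}$$
$$A=\sum_{i:\,b_i>0}\frac{q_i(1-e^{-mb_i})}{\Upsilon_m^f(b_i)},\qquad B=\frac{1}{\Upsilon_{\rm BS}}\sum_i q_ie^{-mb_i}.$$
A term with zero numerator is zero. Any other term with a nonpositive denominator is infinite, which represents an unstable queue.

### D. Comparing Cluster Shapes

Define the *effective area* and the *overlap* by
$$a_f=\|f\|_2^{-2},\qquad \tau=\lambda_pa_f.$$
The pair correlation at distance zero equals $1+1/\tau$. **Shapes under comparison are always dilated to the same effective area, with all other parameters equal.**

We call $f$ *uniform* if it is almost everywhere constant on $\{f>0\}$. Our three examples are:

- the MCP with radius $r_d$, for which $a_f=\pi r_d^2$;
- the TCP with per-coordinate variance $\sigma^2$, for which $a_f=4\pi\sigma^2$;
- the Laplace shape $e^{-|y|/s}/(2\pi s^2)$, for which $a_f=8\pi s^2$.

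Thus the TCP is compared with the MCP of radius $2\sigma$, which also has the same mean squared displacement. Throughout, $K$ is a Poisson variable with mean $\tau$, independent of everything else.

## III. Rate Coverage Probability

### A. A Rank Inequality for Every Cluster Size

Let $G_j(u)$ be the probability that a Poisson variable with mean $u$ is at least $j$. The first lemma relates the chance of finding a local provider in a region to the mean number of remote clusters that place at least $j$ providers there.

**Lemma 1.** *Let $\chi:\mathbb R^2\to[0,1]$ satisfy $0<\|\chi\|_1<\infty$, and set*
$$w(x)=m\!\int\! f(x+y)\chi(y)\,dy,\qquad t=-\ln\!\int\! fe^{-w},\qquad t_1=\frac{m\|\chi\|_1}{a_f}.$$
*Then $t\le t_1$, and*
$$\lambda_p\int G_j(w(x))\,dx\ \ge\ \tau\,G_j(t)\qquad\text{for all } j\ge1.\tag{2}$$
*For $j=1$, (2) also holds with $t_1$ in place of $t$.*

*Proof:* See Appendix A.

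Let $N$ be the number of remote providers ranked ahead of every local provider, with $N=\infty$ if there is no local provider.

**Theorem 1.** *For every shape, every $m>0$, either selection rule, and every $k\ge1$,*
$$\mathbb P(N\ge k)\ >\ \mathbb E\Big[\Big(\frac{K}{K+1}\Big)^{k}\Big].\tag{3}$$
*For a uniform shape, the left side converges to the right side as $m\to\infty$.*

*Proof:* See Appendix B.

**Remark 1.** The client sees the providers exactly as a typical provider sees the other providers. Hence, with $k=1$, the nearest neighbor of a typical point of the cluster process is a sibling with probability less than $(1-e^{-\tau})/\tau$. No smaller bound in terms of $\tau$ alone is possible.

**Corollary 1.** *For every shape, every $m>0$, and every $b\in(0,1]$:*

1. *If $\theta\ge1$, then $\Upsilon_m^f(b)\le b(1-e^{-\tau})/\tau$ for any fading law and either rule.*
2. *In the basic model, $\Upsilon_m^f(b)\le\mathbb E[b/(b+\kappa K)]$ for every $\theta>0$.*

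*Proof:* See Appendix B.

### B. The Best Shape for Large Clusters

Define the normalized local and remote densities at the client, and the *local share*, by
$$U=a_ff(X),\qquad V=a_f\sum_jf(x_j),\qquad Z=\frac{U}{U+V}.$$
The variables $U$ and $V$ are independent, and $\mathbb EU=1$. The Laplace functional of the PPP gives
$$\mathbb Ee^{-sV}=\exp\Big(-\tau\,\mathbb E\frac{1-e^{-sU}}{U}\Big).\tag{4}$$
For a uniform shape, $U=1$ and $V$ has the law of $K$.

Let $c_k$ be the probability that the $k$-th ranked point of a homogeneous PPP is decodable, under the same fading and selection rule. It does not depend on the density. Put
$$\Psi(z)=\sum_{k\ge1}c_kz(1-z)^{k-1},\qquad \Upsilon_\infty^f(b)=\mathbb E\,\Psi(bZ).$$

**Lemma 2.** *For every shape, as $m\to\infty$,*
$$\mathbb P(N\ge k)\to\mathbb E(1-Z)^k,\qquad \sup_{0<b\le1}\frac{|\Upsilon_m^f(b)-\Upsilon_\infty^f(b)|}{b}\to0.\tag{5}$$
*Moreover, the numbers $d_k=c_k-c_{k+1}$ satisfy $d_k\ge0$ and $d_1>0$, and*
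$$\Psi(z)=\sum_{k\ge1}d_k\big(1-(1-z)^k\big).\tag{6}$$

*Proof:* See Appendix C.

A network of large clusters thus behaves like a PPP whose caching probability is multiplied by $Z$. By (6), its coverage is controlled by the moments of $1-Z$, and Theorem 1 bounds all of them.

Let $\Delta_f=\mathbb E|U-1|$. This quantity vanishes exactly for uniform shapes and equals $1/2$ for the TCP.

**Theorem 2.** *For every shape, every fading law, either rule, every $\theta>0$, and every $b\in(0,1]$,*
$$\Upsilon_\infty^{\rm MCP}(b)=\mathbb E\,\Psi\Big(\frac b{K+1}\Big)\ \ge\ \Upsilon_\infty^f(b)+b\,d_1\,\Delta_f^2\;\mathbb E\frac{K}{(K+1)^3}.\tag{7}$$
*The maximizers of the limiting coverage are therefore exactly the uniform shapes. If $f$ is not uniform, there exist $\varepsilon>0$ and $m_0$ such that*
$$\Upsilon_m^{\rm MCP}(b)\ge(1+\varepsilon)\,\Upsilon_m^f(b)\qquad\text{for all } m\ge m_0,\ b\in(0,1].\tag{8}$$
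*These constants depend only on $f,\tau,\alpha,\theta$, the fading law, and the rule.*

*Proof:* See Appendix D.

**Remark 2.** The effective area is the natural quantity to hold fixed. Since $V$ has mean and variance $\tau$, we have $\tau Z\to U$ in probability as $\lambda_p\to\infty$. Fatou's lemma, (7), and the bound $\Psi(z)\le z\sum_kc_k$ then give $\tau\Upsilon_\infty^f(b)\to b\sum_kc_k$ for every shape. At high cluster density, shapes with different effective areas are therefore ranked by those areas alone.

### C. The Worst Shape and the Role of Cluster Size

**Theorem 3.** *Assume either the basic model, or strongest selection with $\theta\ge1$ and any fading law. Then every log-concave shape satisfies*
$$\Upsilon_\infty^{\rm Lap}(b)\le\Upsilon_\infty^f(b)\le\Upsilon_\infty^{\rm MCP}(b),\qquad 0<b\le1.$$
*Over all shapes of the same overlap, the infimum of $\Upsilon_\infty^f(b)$ is zero.*

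*Proof:* See Appendix E.

Although Theorem 1 holds for every $m$, the coverage ordering (8) does need large clusters.

**Proposition 1.** *In the basic model, fix $m>0$. For all sufficiently large $\tau$, we have $\Upsilon_m^{\rm TCP}(b)>\Upsilon_m^{\rm MCP}(b)$ for every $b\in(0,1]$.*

*Proof:* See Appendix F.

The reversal comes from the sharp edge of the disc, which deprives clients near it of close providers. It shows that $m_0$ cannot be chosen independently of $\tau$.

## IV. Delay Analysis and Minimization

### A. Effect of the Shape on the Delay

**Theorem 4.** *Let $f$ be non-uniform, and take $\varepsilon,m_0$ from Theorem 2. If $m\ge m_0$, $\boldsymbol b\ne0$, and $T_m^f(\boldsymbol b,W_d)<\infty$, then*
$$T_m^{\rm MCP}(\boldsymbol b,W_d)<T_m^f(\boldsymbol b,W_d),\qquad T_m^{\rm MCP}\Big(\boldsymbol b,\frac{W_d}{1+\varepsilon}\Big)\le T_m^f(\boldsymbol b,W_d).$$
*The same $\varepsilon$ and $m_0$ work for every library, popularity profile, cache size, arrival rate, and bandwidth.*

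*Proof:* By (8), passing from $f$ to the MCP divides $A$ by at least $1+\varepsilon$ and leaves $B$ unchanged. Where finite, the first term of (1) is a strictly increasing function of $A/W_d$. The second term does not increase when $W_d$ decreases. ∎

### B. Average Service Delay Minimization

The joint minimization of (1) is non-convex, and [1] computes a suboptimal solution by block coordinate descent. For large clusters its global value can be found. Define
$$D(A,B)=\frac{(\sqrt A+\sqrt B)^2}{CW-\zeta A-\eta\zeta B},$$
with $D=\infty$ when the denominator is nonpositive. For $0\le n\le N_f$, let
$$A_n^f=\min\Big\{\sum_{i\le n}\frac{q_i}{\Upsilon_\infty^f(b_i)}:\ 0<b_i\le1,\ \sum_{i\le n}b_i\le M\Big\},\qquad B_n=\frac{\sum_{i>n}q_i}{\Upsilon_{\rm BS}}.$$

**Proposition 2.** *Each $A_n^f$ is the value of a convex program, and*
$$\lim_{m\to\infty}\ \inf_{\boldsymbol b,W_d}T_m^f(\boldsymbol b,W_d)=\min_{0\le n\le N_f}D(A_n^f,B_n).\tag{9}$$
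*The MCP minimizes (9) over all shapes. Under the assumptions of Theorem 3, the Laplace shape maximizes it over log-concave shapes.*

*Proof:* See Appendix G.

## V. Numerical Results

Under strongest selection with $\theta\ge1$, the limiting coverage is $c_1b\,\mathbb EZ$, so $\mathbb EZ$ captures the whole effect of the shape. Differentiating (4) gives $\mathbb E[Ve^{-sV}]=\tau\,\mathbb Ee^{-sU}\,\mathbb Ee^{-sV}$. Hence
$$1-\mathbb EZ=\tau\int_0^\infty\big(\mathbb Ee^{-sU}\big)^2\,\mathbb Ee^{-sV}\,ds.\tag{10}$$
As $\tau\to0$, the integral increases to $\mathbb E[1/(U+U')]$, where $U'$ is an independent copy of $U$.

In the table, $R_1,R_2$ are independent and uniform on $(0,1)$. The third column is exact. The last is a trapezoidal evaluation of (10) and is not used in any proof.

| Shape | Law of $U$ | $\lim_{\tau\to0}(1-\mathbb EZ)/\tau$ | $\mathbb EZ$ at $\tau=1$ |
|---|---|---|---|
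| MCP | $1$ | $1/2$ | $0.63$ |
| TCP | $2R_1$ | $\ln2$ | $0.57$ |
| Laplace | $4R_1R_2$ | $\ln2+\pi^2/24$ | $0.50$ |

At small overlap, large Thomas clusters lose about 39% more coverage to remote clusters than large Matérn clusters do. At $\tau=1$, they need about 11% more D2D bandwidth for the same D2D delay. By Theorem 3, the corresponding figure for any log-concave shape is at most about 26%.

## VI. Conclusion

At equal overlap, the large-cluster Matérn limit gives the stochastically smallest provider rank among all shapes and cluster sizes. For large clusters, uniform scattering also maximizes coverage and minimizes the delay (1), whatever the fading law and caching policy.

Two questions remain. Our threshold $m_0$ is not explicit, so the results do not rank the TCP and MCP at a prescribed moderate cluster size. We also do not know whether Theorem 3 extends to every fading law and threshold.

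## Appendix A: Proof of Lemma 1

By Fubini's theorem and Minkowski's integral inequality,
$$\|w\|_1=a_ft_1,\qquad \|w\|_2\le m\|\chi\|_1\|f\|_2=\sqrt{a_f}\;t_1.$$
The Jensen and Cauchy–Schwarz inequalities give $t\le\int fw\le t_1$.

*Case $j=1$.* The function $\psi(u)=(1-e^{-u})/u=\int_0^1e^{-us}ds$ is convex and decreasing. Jensen's inequality for the density $w/\|w\|_1$ yields
$$\int G_1(w)=\int w\,\psi(w)\ge\|w\|_1\,\psi\Big(\frac{\|w\|_2^2}{\|w\|_1}\Big)\ge a_ft_1\psi(t_1)=a_fG_1(t_1)\ge a_fG_1(t).$$

*Case $j\ge2$.* For $0\le z<1$, put
$$h(z)=G_j(-\ln(1-z))=\int_0^z\frac{(-\ln(1-s))^{j-1}}{(j-1)!}\,ds=\sum_{n\ge j}h_nz^n.$$
The coefficients $h_n$ are nonnegative because those of $-\ln(1-s)$ are. Thus $\sqrt{h(z)}$ is the $\ell^2$ norm of the sequence $(\sqrt{h_n}\,z^{n/2})_{n\ge j}$. Since $n\ge2$, every entry is nonnegative and convex in $z$, so $\sqrt h$ is convex.

Apply Cauchy–Schwarz, and then Jensen's inequality for the density $f$:
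$$\|f\|_2\Big(\int G_j(w)\Big)^{1/2}\ge\int f\sqrt{h(1-e^{-w})}\ge\sqrt{h(1-e^{-t})}=\sqrt{G_j(t)}.$$
Hence $\int G_j(w)\ge a_fG_j(t)$. In both cases, multiplication by $\lambda_p$ gives the claim. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

We use the standard marking, mapping, and Mecke theorems for PPPs [13].

*Theorem 1.* For $r>0$, let $\chi(y)$ be the probability that a provider at $y$ has score at most $r$. Its integral is $\pi r^2$ or $\pi r^2\mathbb Eg^{2/\alpha}$, so Lemma 1 applies. Denote the resulting quantities by $w_r$ and $t(r)$.

Let $F_r$ count the remote providers with score at most $r$, and put $\Lambda_j=\lambda_p\int G_j(w_r)$. The $\Lambda_j$ are finite and decrease to zero. The numbers of remote clusters contributing exactly $n$ providers to $F_r$, for $n\ge1$, are independent Poisson variables with means $\Lambda_n-\Lambda_{n+1}$. With $\Pi$ a unit-rate Poisson counting process, (2) therefore gives
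$$F_r\overset{d}{=}\sum_{j\ge1}\Pi(\Lambda_j)\ \ge\ \sum_{j\ge1}\Pi\big(\tau G_j(t(r))\big).$$
By the same representation, the last sum has the law of the total from $K$ clusters, each contributing an independent Poisson number with mean $t(r)$. Hence
$$\mathbb P(F_r\ge k)\ge\mathbb E\,G_k(Kt(r)).$$

Let $H$ be the least local score, so that $\mathbb P(H>r)=e^{-t(r)}$. This variable has no finite atoms, and $\mathbb P(H=\infty)=e^{-m}$. Consequently, the law of $t(H)$ restricted to $\{H<\infty\}$ has density $e^{-t}$ on $(0,m)$. Since $H$ is independent of the remote clusters,
$$\mathbb P(N\ge k)\ge\int_0^me^{-t}\,\mathbb EG_k(Kt)\,dt+e^{-m}>\int_0^\infty e^{-t}\,\mathbb EG_k(Kt)\,dt.$$
Now $\int_0^\infty e^{-t}G_k(nt)\,dt=(n/(n+1))^k$, which proves (3). Sharpness follows from Lemma 2, whose proof does not use Theorem 1.

*Corollary 1, part 1.* For $\theta\ge1$, only the strongest provider can be decodable. Coverage requires that it be local and, independently, that it store the file. Apply (3) with $k=1$ to the ranking by strength.

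*Part 2.* Put $u=m\pi r^2/a_f$ and
$$\chi_r(y)=\frac{\theta r^\alpha}{\theta r^\alpha+|y|^\alpha},\qquad \|\chi_r\|_1=\kappa\pi r^2.$$
Under Rayleigh fading, a link of length $r$ overcomes the remote interference alone with probability $\mathcal L(r)=\exp(-\lambda_p\int G_1(w))$, where $w$ corresponds to $\chi_r$. The bound $G_1(w)\le w$ and Lemma 1 give
$$e^{-\tau\kappa u}\le\mathcal L(r)\le e^{-\tau(1-e^{-\kappa u})}=\mathbb Ee^{-\kappa Ku}.\tag{11}$$
Lemma 1 with $\chi=b\mathbf 1_{\{|y|\le r\}}$ shows that the serving distance, taken as infinite if there is no server, exceeds $r$ with probability at least $e^{-bu}$. The upper bound in (11) decreases in $u$. Discarding local interference, we obtain
$$\Upsilon_m^f(b)\le\int_0^\infty be^{-bu}\,\mathbb Ee^{-\kappa Ku}\,du=\mathbb E\frac b{b+\kappa K}.\qquad∎$$

## Appendix C: Proof of Lemma 2

*A bounded representation.* Let $\theta'=\theta/(1+\theta)$. A provider is decodable exactly when it contributes more than a fraction $\theta'$ of the total power. As is well known [14], at most $L=\lceil1/\theta\rceil$ providers can do so.

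Let $\mathcal D$ be the set of decodable local providers, and let $n(y)$ count the local providers ranked ahead of $y$. Averaging over the caches gives
$$\frac{\Upsilon_m^f(b)}b=\mathbb E\sum_{y\in\mathcal D}(1-b)^{n(y)},\tag{12}$$
and the sum always lies in $[0,L]$.

*Coupling.* Put $F_0(y)=f(X+y)$ and $F_1(y)=\sum_jf(x_j+y)$. Take two independent unit-rate PPPs on $\mathbb R^2\times(0,\infty)$ with fading marks, indexed by $i=0$ (local) and $i=1$ (remote).

Let $\mathcal C_m$ consist of the points $(y,s)$ with $s<F_i(y/\sqrt m)$. This is the network dilated by $\sqrt m$, which changes neither ranks nor decodability. Let $\mathcal C_\infty$ consist of the points with $s<F_i(0)$. Given $X$ and $\{x_j\}$, it is a homogeneous PPP whose points are independently local with probability $Z$. Its coverage is therefore $\mathbb E\Psi(bZ)$, and its first $k$ points are remote with probability $\mathbb E(1-Z)^k$.

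The symmetric difference of $\mathcal C_m$ and $\mathcal C_\infty$ has mean intensity $\omega(y/\sqrt m)$, where
$$\omega(y)=\sum_{i=0}^1\mathbb E|F_i(y)-F_i(0)|\le\|f\|_2\|f(\cdot+y)-f\|_2+\lambda_p\|f(\cdot+y)-f\|_1.$$
The function $\omega$ is bounded, and it tends to zero at the origin by continuity of translations in $L^1$ and $L^2$. Dominated convergence gives two facts.

1. The configurations agree in any fixed disc with probability tending to one.
2. The total power $\epsilon_m$ of the symmetric difference tends to zero in probability, because
$$\mathbb E\min(1,\epsilon_m)\le\int\min(1,|y|^{-\alpha})\,\omega(y/\sqrt m)\,dy\to0.$$

Under either rule, the first $k$ points thus agree with probability tending to one. This proves the first limit in (5).

*Decodability.* Almost surely, the total power $I$ of $\mathcal C_\infty$ is positive and finite, and the individual powers accumulate only at zero. By the Mecke formula, none of them equals $\theta'I$. Hence $\theta'I$ is at a positive distance $\delta$ from the set consisting of zero and all the powers.

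Suppose $\epsilon_m<\delta/2$. Then the decoding level moves by less than $\delta/2$, so common points keep their status. Points of the symmetric difference lie below both decoding levels. Suppose also that the configurations agree out to the farthest decodable point. Then $\mathcal D$ and the numbers $n(y)$, $y\in\mathcal D$, agree under either rule.

Both conditions hold with probability tending to one, and neither involves $b$. Equation (12), which also holds for $\mathcal C_\infty$, now gives the second limit in (5).

*The coefficients.* Under strongest selection, the squared scores in a homogeneous PPP form a homogeneous PPP on the half-line, and each power is the score raised to $-\alpha$. This case therefore reduces to nearest selection with $g\equiv1$.

Under nearest selection, exchange the gains of the $k$-th and $(k+1)$-th points. This preserves the law. If the $(k+1)$-th point is decodable after the exchange, then the $k$-th was decodable before it, with a larger signal and smaller interference. Hence $d_k\ge0$.

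Moreover, $d_1$ is the probability that the first point is decodable before the exchange and the second is not decodable after it. Given all gains and all other positions, the first point is uniform in a disc, and this event holds whenever it is close enough to the origin. Thus $d_1>0$. Finally, $\sum_kc_k\le L$ implies $c_k\to0$, and summation by parts gives (6). ∎

## Appendix D: Proof of Theorem 2

Write $Z_0=1/(K+1)$. Letting $m\to\infty$ in (3) gives $\mathbb E(1-Z)^j\ge\mathbb E(1-Z_0)^j$ for every $j$. Expanding $(1-bz)^k=((1-b)+b(1-z))^k$ then gives $\mathbb E(1-bZ)^k\ge\mathbb E(1-bZ_0)^k$. Every term of (6) therefore favors the MCP. Keeping only the first,
$$\Upsilon_\infty^{\rm MCP}(b)-\Upsilon_\infty^f(b)\ge b\,d_1(\mathbb EZ_0-\mathbb EZ).$$

Since $(1-e^{-su})/u$ is convex in $u$ and $\mathbb EU=1$, (4) gives $\mathbb Ee^{-sV}\le\mathbb Ee^{-sK}$. For $c>0$,
$$\mathbb E\frac U{cU+V}=\int_0^\infty\mathbb E[Ue^{-csU}]\;\mathbb Ee^{-sV}\,ds.\tag{13}$$
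Taking $c=1$ gives $\mathbb EZ\le\mathbb E[U/(U+K)]$. For $u>0$ and $n\ge0$,
$$\frac u{u+n}=\frac1{n+1}+\frac{n(u-1)}{(n+1)^2}-\frac{n(u-1)^2}{(n+1)^2(u+n)}.$$
By Cauchy–Schwarz, $\mathbb E[(U-1)^2/(U+n)]\ge\Delta_f^2/(n+1)$. Therefore
$$\mathbb EZ_0-\mathbb EZ\ge\Delta_f^2\,\mathbb E\frac{K}{(K+1)^3},$$
which proves (7).

For non-uniform $f$, write the last term of (7) as $\gamma b$, with $\gamma>0$. By (5) and (12), for all large $m$ and all $b$,
$$\Upsilon_m^{\rm MCP}(b)-\Upsilon_m^f(b)\ge\frac{\gamma b}2\ge\frac\gamma{2L}\,\Upsilon_m^f(b).$$
This is (8) with $\varepsilon=\gamma/(2L)$. ∎

## Appendix E: Proof of Theorem 3

The upper bound is Theorem 2. In the basic model, the usual PPP calculation [15], with a fraction $z$ of the points eligible to serve, gives
$$\Psi(z)=\int_0^\infty ze^{-(\kappa+\kappa'z)u}du=\frac z{\kappa+\kappa'z},\qquad \kappa'=\int_0^1\frac{s^{\alpha/2}}{\theta+s^{\alpha/2}}\,ds.$$
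Under strongest selection with $\theta\ge1$, $\Psi(z)=c_1z$. In both cases, $\Upsilon_\infty^f(b)$ is a positive multiple of $\mathbb E[U/(cU+V)]$, where the multiple and $c\ge1$ do not depend on $f$.

*Level sets.* Let $v(u)=|\{a_ff>u\}|/a_f$. For continuous $h\ge0$ and $\phi(u)=\int_0^uh$, Fubini's theorem gives
$$\mathbb E[\phi(U)/U]=\int_0^\infty hv.\tag{14}$$
In particular, $\int v=1$ and $\int2uv(u)\,du=1$ for every shape. For the Laplace shape, $v_{\rm Lap}(u)=\frac18(\ln(4/u))_+^2$.

A log-concave density is bounded, so $u_*=a_f\sup f$ is finite and $v=0$ on $[u_*,\infty)$. The Brunn–Minkowski inequality states that the square root of area is concave under Minkowski combinations of planar convex sets. It makes $s\mapsto\sqrt{v(e^s)}$ concave on $(-\infty,\ln u_*)$. The function $s\mapsto\sqrt{v_{\rm Lap}(e^s)}$ is convex. Hence $\{v>v_{\rm Lap}\}$ is a bounded interval.

If this interval has zero length, then $v=v_{\rm Lap}$ almost everywhere, since their integrals agree. Otherwise, let $h$ be bounded, continuous, and convex, and let $\ell$ be the affine function equal to $h$ at the two endpoints. Then $(h-\ell)(v_{\rm Lap}-v)\ge0$ and $\int\ell\,(v_{\rm Lap}-v)=0$. In either case,
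$$\int hv\le\int hv_{\rm Lap},\tag{15}$$
and the inequality reverses for concave $h$.

*Comparison.* Taking $h(u)=se^{-su}$ in (14) and (15), and using (4), gives $\mathbb Ee^{-sV}\ge\mathbb Ee^{-sV_{\rm Lap}}$. Next, for $x>0$, the function $\phi(u)=u^2/(cu+x)$ has the bounded concave derivative $c^{-1}(1-x^2/(cu+x)^2)$. Hence
$$\mathbb E\frac U{cU+x}\ge\mathbb E\frac{U_{\rm Lap}}{cU_{\rm Lap}+x},$$
with equality at $x=0$. Combining these facts with (13), and taking $V_{\rm Lap}$ independent of $U$,
$$\mathbb E\frac U{cU+V}\ge\mathbb E\frac U{cU+V_{\rm Lap}}\ge\mathbb E\frac{U_{\rm Lap}}{cU_{\rm Lap}+V_{\rm Lap}}.$$

*General shapes.* Let $f$ equal $1/\epsilon$ on a set of area $\epsilon^2$, and $\epsilon(1-\epsilon)$ on a disjoint "wide" set of area $1/\epsilon$. Its effective area is at most one. After dilation to overlap $\tau$, the number $K'$ of remote wide sets containing the client is Poisson with mean at least $\tau/\epsilon$.

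With probability $1-\epsilon$ the client lies in its own wide set, and then $Z\le1/(K'+1)$. Thus $\Upsilon_\infty^f(b)\le L\,\mathbb EZ\to0$ as $\epsilon\to0$. ∎

## Appendix F: Proof of Proposition 1

Use $\chi_r$, $\mathcal L$, and $u=m\pi r^2/a_f$ from Appendix B, with $r=|y|$. The Mecke formula gives the exact expression
$$\Upsilon_m^f(b)=bm\int\mathbb E\big[f(X+y)e^{-J}\big]\,\mathcal L(r)\,dy,$$
$$J=m\int f(X+y')\Big[1-\big(1-b\mathbf 1_{\{|y'|<r\}}\big)\big(1-\chi_r(y')\big)\Big]dy'.$$
Here $e^{-J}$ accounts for local interference and for the absence of a closer local copy of the file. We have $0\le J\le a_f\|f\|_\infty(1+\kappa)u$. For the two radial shapes, put $\rho(u)=a_f\mathbb Ef(X+y)$. In polar coordinates, $m\,dy/a_f$ becomes $du$.

For the TCP, $\rho(u)=e^{-u/m}$ and $a_f\|f\|_\infty=2$. The lower bound in (11) yields
$$\frac{\Upsilon_m^{\rm TCP}(b)}b\ge\frac1{\kappa\tau+2+2\kappa+1/m}=\frac1{\kappa\tau}+O(\tau^{-2}).$$

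For the MCP, $\rho$ is the normalized intersection area of two discs whose centers are $r$ apart. This area is convex in $r$, since its derivative is minus the length of the common chord. Hence
$$\rho(u)\le\Big(1-\frac r{2r_d}\Big)_+=\Big(1-\sqrt{\tfrac u{4m}}\Big)_+.$$
Use the upper bound in (11) and substitute $s=1-e^{-\kappa u}$:
$$\frac{\Upsilon_m^{\rm MCP}(b)}b\le\frac1\kappa\int_0^{1-e^{-4m\kappa}}\Big(1-\sqrt{\tfrac s{4m\kappa}}+O(s)\Big)e^{-\tau s}ds=\frac1{\kappa\tau}-\frac{\sqrt\pi}{4\sqrt m\,(\kappa\tau)^{3/2}}+O(\tau^{-2}).$$
The implied constants depend only on $m$ and $\kappa$. Comparing the two bounds proves the claim. ∎

## Appendix G: Proof of Proposition 2

By (6), $\Upsilon_\infty^f$ is continuous, positive, increasing, and concave on $(0,1]$, and tends to zero at zero. Its reciprocal is therefore convex, and the minimum defining $A_n^f$ is attained.

The two denominators in (1) sum to $CW-\zeta A-\eta\zeta B$. Cauchy–Schwarz gives $\min_{W_d}T_m^f=D(A,B)$, which is the value of the allocation in [1, Lemma 4]. The map $D$ is continuous into $[0,\infty]$.

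*Passing to the limit.* For fixed $\boldsymbol b$, the pair $(A,B)$ converges to
$$A_\infty=\sum_{b_i>0}\frac{q_i}{\Upsilon_\infty^f(b_i)},\qquad B_\infty=\frac1{\Upsilon_{\rm BS}}\sum_{b_i=0}q_i.$$
The upper limit of the optimal delays is thus at most $\inf_{\boldsymbol b}D(A_\infty,B_\infty)$.

Conversely, finite delay requires $A<CW/\zeta$. Since $\Upsilon_m^f(b)\le Lb$ and $1-e^{-x}\ge x/(1+x)$, every positive entry then satisfies
$$b_i\ge\frac{\zeta q_i}{LCW}-\frac1m.$$
Any sequence of finite-delay caching vectors with $m\to\infty$ therefore has a subsequence with constant support that converges to a vector with the same support. Along it, (5) gives $(A,B)\to(A_\infty,B_\infty)$. This proves the matching lower limit.

*Choosing the support.* Take $\boldsymbol b$ with limiting pair $(A^*,B^*)$ and finite value $D^*$. If $A^*B^*=0$, its support is empty or full. Otherwise, consider
$$\Gamma(A,B)=(\sqrt A+\sqrt B)^2+D^*\zeta(A+\eta B).$$
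The inequality $D\le D^*$ is equivalent to $\Gamma\le D^*CW=\Gamma(A^*,B^*)$. The function $\Gamma$ is concave, with positive partial derivatives at $(A^*,B^*)$. Its tangent plane therefore supplies a $\mu>0$ such that any change of $\boldsymbol b$ that does not increase
$$A_\infty+\mu\Upsilon_{\rm BS}B_\infty=\mu-\sum_{b_i>0}q_i\Big(\mu-\frac1{\Upsilon_\infty^f(b_i)}\Big)$$
keeps $D\le D^*$.

Set to zero every entry whose bracket is nonpositive, and then sort the entries in decreasing order. The first step does not increase this expression. Neither does the second, by the rearrangement inequality. Both preserve the memory constraint.

It thus suffices to consider supports $\{1,\dots,n\}$. Since $D$ is nondecreasing in $A$, (9) follows. The comparisons between shapes follow from Theorems 2 and 3. ∎
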